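\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}[section]
\newcommand{\CONGEST}{\textsf{CONGEST}}
\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\slack}{slack}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\polylog}{polylog}

\title{Distributed Matching in General Graphs:\\ Almost Exact in Sublinear Time, Exact in Expected Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximum cardinality matching in general $n$-node graphs in the \CONGEST{} model. Let $s^*$ be the size of a maximum matching. The fastest known exact algorithm takes $O(s^*\log s^*)$ rounds, and the known approximation algorithms run in $o(s^*)$ rounds only if they may miss more than $(s^*)^{3/4}$ edges. We give a randomized algorithm that, given a bound $s\ge s^*$ and an integer $k\ge1$, finds with high probability a matching with more than $s^*-k$ edges in $\tilde O(s/k^{1/6}+s^{32/33})$ rounds, whatever the diameter. Thus, for every constant $\gamma>0$, additive error $n^{\gamma}$ is achievable in $n^{1-\Omega(1)}$ rounds. On graphs of unrestricted diameter, error $n^{o(1)}$ is not. The same algorithm computes a maximum matching, with high probability, in an expected number of $O(s^*+\polylog n)$ rounds. As a function of $s^*$ this is optimal up to the additive term. It also reduces exact matching in $n^{1-\Omega(1)}$ rounds to finding a single augmenting path in $n^{1-\Omega(1)}$ rounds, a problem that we leave open.
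\end{abstract}

\section{Introduction and Related Work}

A matching of a graph $G=(V,E)$ is a set of edges no two of which share a node. We write $s^*$ for the largest size of a matching, and we call $s^*-|M|$ the \emph{deficiency} of a matching $M$. Most matching algorithms reduce the deficiency along augmenting paths. As Hopcroft and Karp \cite{HK} observed, a matching of deficiency $k$ has an augmenting path with fewer than $2s^*/k$ edges. So if each path is found in time proportional to its length, every halving of the deficiency takes time $O(s^*)$. This paper shows that a network can halve a polynomially large deficiency polynomially faster, even if the graph is not bipartite.

\para{Distributed maximum matching:}
In the \CONGEST{} model \cite{Peleg}, the connected $n$-node input graph $G$ is also the communication network. Nodes have unique $O(\log n)$-bit identifiers and know $n$. In each synchronous round, a node performs any local computation and sends $O(\log n)$ bits to each neighbor. At the end, every node must know its partner, if it has one. Without the limit on the message size one obtains the \LOCAL{} model. We denote the diameter of $G$ by $D$, and note that $D\le 2s^*$.

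\para{Our contribution:}
Our main result is the following trade-off between time and additive error.

\begin{theorem}\label{thm:main}
Suppose that the nodes know an integer $s$ with $s^*\le s\le n$, an integer $k\ge1$, and a number $\delta$ with $n^{-O(1)}\le\delta\le 1/2$. There is a randomized \CONGEST{} algorithm that runs in
\[
O\!\left(\frac{s\,\log^2(2k)\,\log(1/\delta)}{k^{1/6}}\right)+s^{32/33}\polylog n
\]
rounds and, with probability at least $1-\delta$, outputs a matching with more than $s^*-k$ edges.
\end{theorem}

One can always take $s=n$. Additive error $k$ needs $\Omega(n/k)$ rounds on a cycle (see \cite{BKS} and Section~\ref{sec:outline}). The theorem therefore determines which additive errors can be achieved on all graphs in $n^{1-\Omega(1)}$ rounds: exactly those of order $n^{\Omega(1)}$. Previously this running time was known only for errors $n^{3/4+\Omega(1)}$ \cite{IKY25}. The case $k=1$ gives an exact algorithm.

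\begin{theorem}\label{thm:exact}
There is a randomized \CONGEST{} algorithm that runs for an expected number of $O(s^*+\polylog n)$ rounds and outputs a maximum matching with high probability.
\end{theorem}

Up to the additive term, this meets the $\Omega(s^*)$ lower bound, which holds even in the \LOCAL{} model. It also equals the time in which Ahmadi and Kuhn \cite{AK} verify that a given matching is maximum.

The lower bound uses graphs of large diameter. We do not settle whether an exact solution can be found in $n^{1-\Omega(1)}$ rounds when $D$ is small. We do show that this question is about one augmenting path only.

\begin{corollary}\label{cor:one}
Consider a class of graphs on which, for every non-maximum matching, an augmenting path can be found in $T\le n$ rounds with high probability. On this class, a maximum matching can be found in $\tilde O(n^{6/7}T^{1/7}+n^{32/33})$ rounds with high probability.
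\end{corollary}

For example, exact matching takes $n^{1-\Omega(1)}$ rounds on graphs whose shortest augmenting paths are known to have length $n^{1-\Omega(1)}$.

\para{Distributed exact algorithms:}
Ahmadi, Kuhn and Oshman \cite{AKO} solved the bipartite case in $O(s^*\log s^*)$ rounds and proved a lower bound of $\tilde\Omega(\sqrt n+D)$. For general graphs, Ahmadi and Kuhn \cite{AK} showed how to detect an augmenting path of length $\ell$ in $O(\ell)$ rounds, using random numbers that cancel at the stem of an odd cycle. They asked for an exact algorithm with $\tilde O(s^*)$ rounds. Kitamura and Izumi \cite{KI} obtained $O((s^*)^{3/2})$ rounds. Izumi, Kitamura and Yamaguchi \cite{IKY24} then constructed the path in $O(\ell)$ rounds, which gives $O(s^*\log s^*)$ rounds in total. They asked whether handling many paths in a phase leads to much faster algorithms. Sublinear exact algorithms are known for bipartite graphs of small diameter, by continuous optimization \cite{BJMY}, and an $\tilde O(D^2)$ bound has been reported for planar networks \cite{Senge}.

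\para{Distributed approximation algorithms:}
In general graphs, the first \CONGEST{} algorithms with ratio $1-\varepsilon$ took time exponential in $1/\varepsilon$ \cite{LPP}. Fischer, Mitrovi\'c and Uitto \cite{FMU} made the dependence polynomial, and Huang and Su \cite{HS} extended this to weighted graphs. The best bound we know of is $\tilde O(\varepsilon^{-4})$ \cite{IKY25}. In the semi-streaming model, $O(\varepsilon^{-2})$ passes were recently achieved \cite{Terao,Chen}. Even the same bound in \CONGEST{} would be sublinear only for additive errors above $\sqrt n$.

\para{Additional related work:}
Maximum matching in general graphs has recently become much faster in the sequential setting \cite{OpenAI,LLZ}. We do not use these algorithms, but we rely on several older ideas. We use the Tutte matrix with random entries \cite{Tutte,Lovasz} and a variant of the isolation lemma \cite{MVV}. Sending random linear combinations through a network goes back to network coding \cite{Ho}. Our potentials come from Edmonds' primal-dual search \cite{Edmonds,Gabow}, and our description of blossoms corresponds to the tenacities of Micali and Vazirani \cite{MV}. Cygan, Gabow and Sankowski \cite{CGS} read dual solutions and optimal edges from weighted Tutte matrices and their derivatives. Tolerating small violations of complementary slackness is familiar from \cite{GT,DP,HS}.

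\para{Mathematical notation:}
Given a matching $M$, let $V(M)$ be the set of matched nodes. The other nodes are \emph{free}. The partner of a matched node $v$ is $v'$, and $\oplus$ denotes symmetric difference. Paths are simple. An \emph{even path to $v$} is an alternating path of even length from a free node to $v$. A \emph{$j$-extension} of $M$ is a matching $N$ with $|M|+j$ edges that covers $V(M)$. In this case $M\oplus N$ consists of $j$ disjoint augmenting paths and some alternating cycles. A function on nodes or edges is extended to sets by summation. The notation $\tilde O$ hides $\polylog n$ factors, and ``with high probability'' (w.h.p.) means with probability $1-n^{-a}$ for any desired constant $a$.

\section{Outline of Our Approach}\label{sec:outline}

We use two earlier algorithms as black boxes.

\begin{fact}[{\cite[Section 3 and Appendix A]{IKY24}, building on \cite{AK}}]\label{fact:path}
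Given a matching and an integer $\ell$, one can compute in $O(\ell)$ rounds, w.h.p., a set of node-disjoint augmenting paths with at most $\ell$ edges each. The set is nonempty if such a path exists.
\end{fact}

\begin{fact}[{\cite[Theorem 1.2]{IKY25}}]\label{fact:apx}
A matching of size at least $(1-\varepsilon)s^*$ can be computed in $\tilde O(\varepsilon^{-4})$ rounds, w.h.p.
\end{fact}

The technical core of the paper is the next lemma.

\begin{lemma}\label{lem:halve}
Suppose that the nodes know integers $s$ and $k$ with $s^*\le s\le n$ and $1\le k\le s$, and that some maximal matching has been computed. There is an algorithm that turns any matching $M$ into a matching $M'$ with $|M'|\ge|M|$ in
\[
O\!\left(s\log^2(2k)\Big(k^{-1/6}+\big(k\log n/s\big)^{1/8}\Big)\right)
\]
rounds. If $M$ has deficiency at most $k$, then $M'$ has deficiency at most $k/2$ with probability at least $1/2$.
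\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a maximal matching in $O(\log n)$ rounds \cite{II}. Fact~\ref{fact:apx} with $\varepsilon=s^{-8/33}/2$ gives a matching of deficiency at most $s^{25/33}/2$ in $\tilde O(s^{32/33})$ rounds. If $k\ge s^{25/33}$ we are done. Otherwise let $I$ be the largest integer with $2^Ik\le s^{25/33}$. For $i=I,\dots,0$, apply Lemma~\ref{lem:halve} with parameter $2^ik$, and repeat it $i+\lceil\log_2(4/\delta)\rceil$ times. The probability that some halving fails is at most $\sum_i2^{-i}\delta/4\le\delta/2$. If none fails, the final deficiency is at most $k/2$. The contributions of the first term in Lemma~\ref{lem:halve} sum to a constant times the contribution of $i=0$. Those of the second term sum to $\tilde O(s\cdot s^{-1/33})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $s$ be twice the size of a maximal matching. Then $s^*\le s\le2s^*$, and all nodes learn $s$ in $O(D+\log n)$ rounds. Run Theorem~\ref{thm:main} with $k=1$ and $\delta=1/2$. This takes $O(s)+s^{32/33}\polylog n=O(s+\polylog n)$ rounds. Verify the result in $O(s)$ rounds, by \cite{AK} or by Lemma~\ref{lem:dist} below, and repeat until it is maximum.
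\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Use Theorem~\ref{thm:main} with $s=n$ and $k=\lceil(n/T)^{6/7}\rceil$, and then augment $k$ times.
\end{proof}

For completeness we recall why $\Omega(n/k)$ rounds are needed. Run a $T$-round algorithm on an even cycle with random identifiers and port numbers. Choose nodes spaced $2T+2$ apart and group them into disjoint consecutive pairs. The outputs of these nodes are independent, and each is matched clockwise and counterclockwise with equal probability. Unless both nodes of a pair are matched in the same direction, the arc between them, including its ends, contains a free node. So each pair independently forces a free node with probability at least $1/2$. With $8k$ pairs, the deficiency is below $k$ with probability at most $e^{-k}+o(1)<1/2$.

\subsection{Many Paths in the Time of One: The Challenges}

At deficiency $k$, the relevant augmenting paths have length at most $\ell=\Theta(s/k)$. We want to find a \emph{batch} of about $K$ disjoint paths in $O(\ell)$ rounds, where $K$ is a small polynomial. Shortest paths do not suffice for this, since the shortest length $\lambda$ may grow after every augmentation. We must accept paths whose length exceeds $\lambda$ by a small \emph{slack}.

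The cancellation used in \cite{AK} has an algebraic counterpart. Let the free nodes emit random field elements, and let all nodes forward linear combinations along alternating walks, using the same multiplier in both directions of an edge. Walks that go around an odd cycle in opposite directions then cancel. We call the result a \emph{signal}. From $2K$ signals one can tell whether $K$ short disjoint augmenting paths exist.

Three difficulties remain. Every signal occupies an edge for $\ell$ rounds, so nothing has been gained yet. The paths must be constructed, and not merely detected. Finally, augmenting along paths that are not shortest can decrease $\lambda$, which destroys the Hopcroft--Karp measure of progress.

\subsection{Short Windows and Slabs}

We show that paths of small total slack pass through the blossoms of a suitable level only by way of their bases. Each such blossom can be replaced by a tree. After this replacement, a node needs only a short window of each signal, so the signals can follow each other through the network in a pipeline.

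To construct the paths, we cut the graph into $O(K^2)$ slabs. The paths use only $O(K^3)$ edges between slabs. For so few edges, small random costs isolate one choice, and a single pass of the signals reveals it. The slabs then fill in the rest in parallel. Each slab uses $O(K)$ ordinary augmentations, whose total length is only $O(\ell)$.

\subsection{Paying for Slack}

We measure the length of a path by node weights. After a batch, we raise some weights so that $\lambda$ does not decrease. A total increase of twice the slack turns out to suffice, and this is too little to harm the final bound on the deficiency. When no batch exists, we perform $K$ ordinary augmentations. This is slow, but it raises $\lambda$ by $\Omega(\ell/K^4)$, so it happens only $O(K^4)$ times.

\section{Batched Augmentation}\label{sec:alg}

An \emph{instance} is a graph with a matching $M$ and integer edge costs $c$, where $c(e)=0$ on $M$ and $c(e)\ge1$ elsewhere. Let $d(v)$ be the least cost of an even path to $v$, and let $\lambda$ be the least cost of an augmenting path. Both may be infinite. For a $j$-extension $N$ put $\slack(N)=c(N)-j\lambda$, and for an augmenting path $P$ put $\slack(P)=c(P)-\lambda$.

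Our instances are subgraphs of a network with a rooted spanning tree of depth $h$. All integers that occur are polynomially bounded in $n$.

\subsection{Cheap Paths and Signals}\label{sec:signals}

\begin{lemma}\label{lem:path}
Let the edges have integer lengths $w\ge0$, with $w\ge1$ outside the current matching. In $O(\ell)$ rounds one can find, w.h.p., disjoint augmenting paths of length at most $\ell$ each, including at least one in every connected component that has such a path.
\end{lemma}

\begin{proof}
Replace an unmatched edge by an alternating path with $2w-1$ edges whose end edges are unmatched. Replace a matched edge by one with $2w+1$ edges whose end edges are matched. An endpoint of the edge simulates the new nodes. An augmenting path of length $x$ now has $2x-1$ edges. Apply Fact~\ref{fact:path} in every component.
\end{proof}

Let $\mathbb F$ be a field of characteristic two whose size is a sufficiently large polynomial in $n$. We work with power series in $z$. The \emph{Tutte matrix} $T$ has entries $T_{uv}=T_{vu}=a_ez^{c(e)}$ for edges $e=uv$, and zeros elsewhere. Here $a_e=1$ on $M$, and the other $a_e$ are indeterminates, to which the algorithm assigns random values in $\mathbb F$. For a node set $J$, the Pfaffian $\Pf T[J]$ is the sum of $z^{c(N)}\prod_{e\in N}a_e$ over the perfect matchings $N$ of $J$.

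Let $F$ be the set of free nodes and $A=T[V(M)]$. Since $\Pf A\equiv1\pmod z$, the matrix $A$ is invertible. Let $S$ be the Schur complement of $A$ in $T$, which is indexed by $F$. The Schur complement formula for Pfaffians states that
\begin{equation}\label{eq:schur}
\Pf A\cdot\Pf S[J]=\Pf T[V(M)\cup J]\qquad\text{for all }J\subseteq F\text{ of even size.}
\end{equation}

\begin{definition}[Signal]
The signal of $y\in\mathbb F^F$ is the vector $x$ of power series with $x_f=y_f$ for $f\in F$ and
\begin{equation}\label{eq:signal}
x_{v'}=\sum_{u:\ uv\notin M}a_{uv}\,z^{c(uv)}\,x_u\qquad\text{for all }v\in V(M),
\end{equation}
where $u$ ranges over neighbors of $v$.
\end{definition}

Equation \eqref{eq:signal} determines each coefficient from coefficients of lower degree. It says that $Tx$ vanishes on $V(M)$. Hence $Tx$ equals $Sy$ on $F$.

\begin{lemma}\label{lem:dist}
In $O(\ell+h)$ rounds, w.h.p., every node $v$ learns $\min\{d(v),\ell+1\}$ and $\min\{\lambda,\ell+1\}$.
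\end{lemma}

\begin{proof}
Compute the signal of a random $y$ up to degree $\ell$. This takes two rounds per degree. For a free node $g$, \eqref{eq:schur} gives
\[
\Pf A\cdot(Tx)_g=\sum_{f\in F-g}y_f\Pf T[V(M)+f+g].
\]
Applying this to an imaginary free leaf $g$, attached to a matched node $v$ and with $y_g=0$, gives $\Pf A\cdot x_v=\sum_{f\in F}y_f\Pf T[V(M)-v+f]$. Different matchings contribute different monomials. By the Schwartz--Zippel lemma, w.h.p.\ the lowest degree in $x_v$ is $d(v)$, and the lowest degree in $(Tx)_g$ is the least cost of an augmenting path ending in $g$. The minimum over $g$ is computed on the spanning tree.
\end{proof}

\subsection{Potentials and Blossoms}

\begin{definition}[Potentials, Low Edges, Blossoms]
Let $0\le\tau\le\lambda<\infty$. Put $\pi_\tau(v)=0$ for free $v$, and
\[
\pi_\tau(v)=\min\big\{d(v),\ \max\{\tau/2,\ \tau-d(v')\}\big\}
\]
for matched $v$. For an edge $e=uv$ let $t_\tau(e)=c(e)+\pi_\tau(u)+\pi_\tau(v)$. The edge is \emph{$\tau$-low} if $c(e)+d(u)+d(v)<\tau$. A \emph{$\tau$-blossom} is a connected component, possibly a single node, of the spanning subgraph of $\tau$-low edges.
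\end{definition}

We have $0\le\pi_\tau\le\tau$. If $\lambda\le\ell$, the output of Lemma~\ref{lem:dist} determines potentials and low edges locally. The next lemma restates the invariants of Edmonds' search.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] An edge $e$ is $\tau$-low if and only if $t_\tau(e)<\tau$, and in that case $\pi_\tau=d$ at both endpoints. Every $e\in M$ has $t_\tau(e)\le\tau$.
\item[(b)] Every $\tau$-blossom $B$ has exactly one node $b$ that is not covered by a $\tau$-low edge of $M$. We call it the \emph{base}. For $u\in B$, the least cost of a perfect matching of $B-u$ by $\tau$-low edges is $d(u)-d(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Grow an alternating forest from the free nodes, with outer, inner and unreached nodes and with shrunken odd sets, while a clock $\theta$ runs from $0$ to $\tau$. Maintain node values $\pi$ and values $\zeta_B$ for the shrunken sets, all initially zero. The value $\pi(v)$ grows at rate $0$, $1$ or $1/2$ according as $v$ is outer, inner or unreached. The value $\zeta_B$ grows at rate $1$ while $B$ is a maximal shrunken set. For $e=uv$ put
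\[
\sigma(e)=c(e)+\pi(u)+\pi(v)+\sum_{B\ni u,v}\zeta_B-\theta .
\]
This quantity decreases only if $e$ joins an outer node to an unreached node, or joins two outer nodes that are not in a common shrunken set. When it is zero for such an edge, we extend the forest or shrink an odd cycle as usual. So $\sigma\ge0$ always, with equality on $M$, on the forest and on the shrunken cycles.

Let $P$ be an even path to $v$, and let $E[B]$ be the set of edges inside $B$. Summing the definition of $\sigma$ along $P$ with alternating signs gives
\[
c(P)=\pi(v)+\sigma(P)+\sum_B\zeta_B\big(|M\cap E[B]|-|(M\oplus P)\cap E[B]|\big)\ \ge\ \pi(v),
\]
because $M$ has $(|B|-1)/2$ edges inside each $B$. Equality holds for the usual even path that the forest provides to an outer node. Hence $\pi\le d$, with equality at outer nodes. An edge with $\sigma=0$ between outer nodes of different trees would thus give an augmenting path of cost $\theta$. This is impossible while $\theta<\lambda$, so the clock reaches $\tau$.

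At that time $\pi=\pi_\tau$. For unreached $v$, we have $\pi(v)=\tau/2\le d(v),d(v')$. For inner $v$, we have $\tau/2\le\pi(v)=\tau-d(v')\le d(v)$. For a matched outer node $v$, we have $\pi(v)=d(v)\le\tau-\pi(v')$. The last term equals $\tau-d(v')$ if $v'$ is outer, and is at most $\tau/2$ if $v'$ is inner.

If $t_\tau(e)<\tau$, then $e$ lies inside a set with $\zeta_B>0$, so its endpoints are outer and $e$ is low. The converse follows from $\pi\le d$. Together with $\sigma=0$ on $M$ this proves (a).

If $\zeta_B>0$, all edges of the shrunken cycles within $B$ are low. So the $\tau$-blossoms with more than one node are exactly the maximal sets with $\zeta_B>0$, and each has a unique base $b$. The forest path to $u\in B$ is the forest path to $b$, which meets $B$ only in $b$, followed by low edges of total cost $d(u)-d(b)$. Flipping these edges gives a perfect matching of $B-u$ of that cost. A cheaper one would give a cheaper even alternating path from $b$ to $u$ inside $B$, contradicting the definition of $d(u)$.
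\end{proof}

Write $t=t_\lambda$ and $\ex(e)=\max\{0,t(e)-\lambda\}$. For a matching $N$ and an integer $0\le\theta\le\lambda$, let $g_\theta(N)$ be the number of $\theta$-low edges of $M$ minus the number of $\theta$-low edges of $N$. If $I_B(N)$ denotes the set of nodes of a $\theta$-blossom $B$ that no $\theta$-low edge of $N$ covers, then $|I_B(N)|$ is odd and
\begin{equation}\label{eq:g}
g_\theta(N)=\sum_B\frac{|I_B(N)|-1}{2}\ \ge\ 0 .
\end{equation}
By Lemma~\ref{lem:dual}(a), $t(e)$ equals $\lambda+\ex(e)$ minus the number of $\theta\in\{1,\dots,\lambda\}$ for which $e$ is $\theta$-low, and $\ex(M)=0$. Free nodes have potential zero, so every extension $N$ satisfies $c(N)=t(N)-t(M)$. Therefore
\begin{equation}\label{eq:slack}
\slack(N)=\ex(N)+\sum_{\theta=1}^{\lambda}g_\theta(N).
\end{equation}

\subsection{Repairing the Weights}

Our costs come from integer node weights $\omega\ge1$. An unmatched edge $uv$ costs $\omega(u)+\omega(v)$, so the cost of an augmenting path $P$ is the total weight $\omega(P)$ of its nodes.

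\begin{lemma}\label{lem:repair}
Let $M'$ arise from $M$ by augmenting along disjoint paths $P_1,\dots,P_j$. There are integers $\eta(v)\ge0$, zero outside these paths, such that $\eta(P_i)\le2\slack(P_i)$ for all $i$ and every $M'$-augmenting path $Q$ satisfies $\omega(Q)+\eta(Q)\ge\lambda$. The values of $\eta$ on $P_i$ depend only on $\lambda$ and on the values of $t$ along $P_i$.
\end{lemma}

\begin{proof}
Fix $P=P_i$ and $\theta\in\{1,\dots,\lambda\}$. Call an edge \emph{high} if it is not $\theta$-low. The high edges cut $P$ into segments, each within one $\theta$-blossom. A segment is a \emph{$\theta$-gap} if it lies between two high edges that are both outside $M$. To define $\eta$, add $1$ to both end nodes of every $\theta$-gap, for every $\theta$. In addition, for every edge $e\in P\setminus M$, add $\lceil\ex(e)\rceil$ to one of its endpoints.

Free nodes and endpoints of high edges of $M$ are bases, and a blossom has only one base. So $P$ has a high edge, its first and last high edges are outside $M$, and no two consecutive high edges are both in $M$. Hence the high edges of $P\setminus M$ outnumber those of $P\cap M$ by one plus the number of $\theta$-gaps. Since $|P\setminus M|=|P\cap M|+1$, the number of $\theta$-gaps is $g_\theta(M\oplus P)$. As $\ex(e)$ is a multiple of $1/2$, equation \eqref{eq:slack} gives $\eta(P)\le2\slack(P)$.

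We claim that, for every $\theta$-blossom $B$, all nodes of $I_B(M')$ except at most one are ends of $\theta$-gaps. A node of $I_B(M')$ that is not on the paths is the base. A node of $I_B(M')$ on a path is an end of a segment, next to a high edge outside $M$. If that segment is not a gap, its opposite end is the base. The base is either off the paths or an end of exactly one segment, which proves the claim.

Now let $Q$ be $M'$-augmenting and $N=M'\oplus Q$. All costs and slacks still refer to $M$ and $\omega$. Since $c(N)\le c(M')+\omega(Q)$, we have
\[
\omega(Q)\ \ge\ \lambda-\big(\slack(M')-\slack(N)\big).
\]
We bound the bracket by $\eta(Q)$, using \eqref{eq:slack}. First, $\ex(M')-\ex(N)\le\ex(Q\cap M')$, and this amount was added to nodes of $Q$. Second, suppose that $Q$ contains $i$ nodes of $I_B(M')$ for a $\theta$-blossom $B$. Then $|I_B(N)|\ge|I_B(M')|-i$, and both sizes are odd. So the term of $B$ in \eqref{eq:g} drops by at most $\lfloor i/2\rfloor\le\max\{0,i-1\}$. By the claim, $Q$ contains at least that many ends of $\theta$-gaps in $B$.
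\end{proof}

In particular, augmenting along cheapest paths needs no repair and does not decrease $\lambda$.

\subsection{Halving the Deficiency}

Let $C$ be a sufficiently large constant. The algorithm for the following lemma is given in Section~\ref{sec:batch} and analyzed in Section~\ref{sec:analysis}.

\begin{lemma}\label{lem:batch}
Let $K$ and $\ell$ be positive integers with $\ell\ge CK^8\log n$ and $\ell\ge\lambda$, and let $R=\lfloor\ell/(CK^4)\rfloor$. The \textsc{Batch} algorithm runs in $O(\ell+h)$ rounds. It either reports failure or outputs at least $K/2$ disjoint augmenting paths of slack at most $\ell/32$ each. If $M$ has a $K$-extension of slack at most $KR$, it succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
Let $\ell=\lceil64s/k\rceil$. Let $K$ be the largest integer with $K^6\le k$ and $CK^8\log n\le\ell$. If there is no positive such integer, put $K=1$ and use only the slow steps defined below. We ignore failures of subroutines that succeed w.h.p.

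\para{Clustering.}
In $O(\ell\log(2k))$ rounds we compute disjoint clusters with spanning trees of depth $h=O(\ell\log(2k))$, such that any fixed path with at most $\ell$ edges lies within one cluster with probability at least $0.99$.

First flood the smallest identifier for $\ell$ rounds, and let neighbors that disagree flood an alarm for $2\ell$ rounds. Either all nodes hear an alarm or none does. If none does, $G$ is the only cluster. Otherwise $D>\ell$, so every node has at least $\ell/4$ nodes of the maximal matching within distance $\ell$. Each node of the maximal matching becomes a center with probability $40/\ell$, which gives $O(k)$ centers in expectation.

As in Miller, Peng and Xu \cite{MPX}, each center draws a geometric shift, here with parameter $1/(4000\ell)$. A node joins the center that maximizes shift minus distance, with ties broken by identifiers. Except with probability $0.001$, all shifts are at most some $h_0=O(\ell\log(2k))$. We cap the shifts at $h_0$ and run the delayed breadth-first searches for $h_0+2\ell$ rounds. Let $v$ be the first node of the fixed path. Except with probability $e^{-10}$, it has a center within distance $\ell$. By memorylessness, except with probability $0.001$, the best center for $v$ beats all others by more than $2\ell$. In that case the whole path joins this center.

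Let $G'$ be the disjoint union of the subgraphs induced by the clusters, without the nodes whose partner is not in the same cluster. Those nodes keep their partners and only relay messages.

\para{The algorithm in a cluster.}
Start with $\omega\equiv1$ and repeat the following. Compute $d$ and $\lambda$, and stop if $\lambda>\ell$. Otherwise run \textsc{Batch} up to $\lceil\log_2(100k)\rceil$ times.
\begin{itemize}
\item \emph{Fast step.} If a run succeeds, augment along its paths and add the values $\eta$ of Lemma~\ref{lem:repair} to $\omega$. Each path has $O(\ell)$ nodes, so it can compute $\eta$ in $O(\ell)$ rounds by pipelining its data to an endpoint.
\item \emph{Slow step.} Otherwise do the following $K$ times: recompute $\lambda$, stop if $\lambda>\ell$, and augment along paths of cost $\lambda$ found by Lemma~\ref{lem:path}.
\end{itemize}
A cluster also stops, between two augmentations, when it reaches the time bound derived next.

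\para{Running time.}
Suppose that $M$ has deficiency at most $k$. Then there are at most $k$ augmentations, and hence at most $k$ steps, in all clusters together. So with probability at least $0.99$, no slow step is taken while a $K$-extension of slack at most $KR$ exists. Assume this event.

If the first $K$ paths of a slow step all had cost at most $\lambda+R$, where $\lambda$ is the value at the start of the step, they would produce such an extension. By Lemma~\ref{lem:repair}, $\lambda$ never decreases. So every slow step ends the loop or raises $\lambda$ by more than $R$. A cluster therefore takes $O(K^4)$ slow steps and at most $2k/K$ fast steps. Since $K^6\le k$, it needs
\[
O\big((k/K+K^4)\log(2k)+K^5\big)\cdot O(\ell+h)=O\big(s\log^2(2k)/K\big)
\]
rounds. The same bound is immediate if $K=1$ and only slow steps are used. By the choice of $K$, it is the bound claimed.

\para{Final deficiency.}
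Fix a maximum matching $M^*$ of $G$. The augmenting paths of $M\oplus M^*$ have at most $2s$ nodes in total, so at most $k/32$ of them have more than $\ell$ edges. By Markov's inequality, with probability at least $0.9$ at most $k/10$ of the others fail to lie within a cluster. A maximum matching of $G'$, together with the retained edges of $M$, then has deficiency at most $k/32+k/10$.

Compare the final matching in $G'$ with a maximum matching of $G'$. The augmenting paths between them have at most $2s$ nodes, and each has weight more than $\ell$. Each augmentation raised the total weight by at most $\ell/16$. So there are at most $(2s+k\ell/16)/\ell\le3k/32$ such paths. The final deficiency in $G$ is thus less than $k/2$, with probability at least $0.89$.
\end{proof}

\subsection{The \textsc{Batch} Algorithm}\label{sec:batch}

The nodes know $d$ and $\lambda$ from Lemma~\ref{lem:dist}. We use the parameters
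\[
L=\lceil\ell/K^2\rceil,\qquad q=4K^3,\qquad \Gamma=\Theta(q\log n),\qquad W=17K^2R+q\Gamma,\qquad Z=2^{12}K .
\]
Since $C$ is large, the assumptions of Lemma~\ref{lem:batch} give
\begin{equation}\label{eq:W}
W\le\ell/(2^{12}K^2).
\end{equation}

\para{Step 1: Replace blossoms by trees.}
Choose $\tau$ uniformly among the $8KR$ even integers in $(\lambda-16KR,\lambda]$, and replace it by $0$ if it is negative. From now on, ``low'' and ``blossom'' refer to $\tau$, and $\pi=\pi_\tau$, which is integral.

Call a node $u$ \emph{deep} if it is covered by a low edge of $M$. For each deep $u$, its partner $u'$ selects a neighbor $p(u)\ne u$ with $d(p(u))+c(p(u)u')\le d(u)$. The node before $u'$ on a cheapest even path to $u$ is such a neighbor.

Form an instance $H$ with matching $M_H$ as follows. Delete all low edges. For each deep $u$, add a node $\bar u$ with $\pi(\bar u)=\tau-\pi(u)$, a matched edge $u\bar u$, and an unmatched edge $p(u)\bar u$ of cost $d(u)-d(p(u))\ge1$. The \emph{reduced cost} of an edge $e=uv$ of $H$ is
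\[
r(e)=c(e)+\pi(u)+\pi(v)-\tau .
\]

\para{Step 2: Cut into slabs.}
Choose $\xi$ uniformly from $\{\frac12,\frac32,\dots,L-\frac12\}$. The numbers in $(0,\tau)$ that are congruent to $\xi$ or to $\tau-\xi$ modulo $L$ are \emph{thresholds}. There are at most $2K^2$ of them. They cut $\{0,\dots,\tau\}$ into \emph{cells} of at most $L$ consecutive integers. The reflection $i\mapsto\tau-i$ maps cells to cells. A \emph{slab} consists of the nodes whose potential lies in a given cell or in its reflection. There are at most $2K^2$ slabs.

An edge $uv$ is \emph{forward}, \emph{level} or \emph{backward} if the cell of $\tau-\pi(v)$ is above, equal to or below the cell of $\pi(u)$. By the reflection symmetry, this does not depend on the order of $u$ and $v$. Delete the backward edges. \emph{Mark} the forward edges and the edges at free nodes.

\para{Step 3: Select marked edges.}
Each marked edge $e$ draws an independent integer $\gamma_e\ge0$ with $\Pr[\gamma_e\ge i]=(1-\frac1{9q})^i$. W.h.p.\ all $\gamma_e$ are at most $\Gamma$, and otherwise the algorithm fails. Put $\tilde c(e)=c(e)+\Gamma-\gamma_e$ on marked edges and $\tilde c=c$ elsewhere. Compute the set $Y$ of marked edges that lie in some $\tilde c$-cheapest $K$-extension of $M_H$. Section~\ref{sec:congest} shows how to do this.

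\para{Step 4: Complete the slabs.}
Delete the marked edges, the free nodes and the endpoints of $Y$. Call the remaining graph $H^\circ$, and start from the set $M^\circ$ of edges of $M_H$ within it. Give each edge the length $w(e)=1+Zr(e)$. Let $\beta=10\ell/K$. For $j=2K,2K-1,\dots,1$, apply Lemma~\ref{lem:path} with length bound
\[
\ell_j=\frac{(2K+1)\beta}{j(j+1)}
\]
and augment along the paths found. Let $N_H$ be the resulting matching together with $Y$.

\para{Step 5: Return to the original instance.}
Call an original node an \emph{exit} if $N_H$ does not match it to a node of the form $\bar u$. Take the graph of low edges, with the low edges of $M$ as its matching, and delete the exits. Add $d(b)$ to the cost of the edges at each remaining base $b$. For each deep exit $u$, add $\tau-d(u)$ to the cost of the edges at $u'$. Apply Lemma~\ref{lem:path} with these costs as lengths and with bound $\tau$, and augment. Let $N$ be the resulting matching together with the original edges in $N_H$.

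Check that $N$ is a matching that covers $V(M)$. From each free node, follow $M\oplus N$ for $O(\ell)$ steps, and keep the augmenting paths of slack at most $\ell/32$. Output them if there are at least $K/2$. In all other cases report failure.

\section{The Analysis of the \textsc{Batch} Algorithm}\label{sec:analysis}

We now prove Lemma~\ref{lem:batch}. The final check guarantees that any output has the stated properties. It remains to bound the success probability and the running time. Throughout, let $N^*$ be a $K$-extension of $M$ with slack at most $KR$.

\subsection{Replacing the Blossoms}

\begin{lemma}\label{lem:flat}
\begin{enumerate}
\item[(a)] In $H$ we have $r\ge0$, with equality on $M_H$. Every $K$-extension $N'$ of $M_H$ has $c(N')=K\tau+r(N')$.
\item[(b)] If $g_\tau(N^*)=0$, then after Step 1 there is a $K$-extension $N_H^*$ of $M_H$ with $r(N^*_H)\le17K^2R$.
\item[(c)] If $N_H$ is a $K$-extension of $M_H$, then Step 5 produces a $K$-extension $N$ of $M$ with $c(N)=c(N_H)$.
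\end{enumerate}
\end{lemma}

\begin{proof}
For deep $u$, the edge $p(u)u'$ is low, because $d(p(u))+c(p(u)u')+d(u')\le d(u)+d(u')<\tau$. So $p(u)$ lies in the blossom of $u$, and $\pi=d$ at both nodes. Hence both new edges at $\bar u$ have reduced cost zero. For the original edges, use Lemma~\ref{lem:dual}(a). Summing $r$ over $N'$ and over $M_H$ gives the formula in (a).

The value $d$ decreases strictly along the pointers $p$. In a blossom $B$ they therefore form a tree rooted at the base $b$. The new nodes subdivide the edges of this tree and have no other neighbors. A matching that covers all $|B|-1$ of them leaves exactly one exit $u\in B$. For each $u\in B$ there is exactly one way to match them with exit $u$, namely by flipping the tree path from $b$ to $u$. Its cost telescopes to $d(u)-d(b)$.

If $g_\tau(N^*)=0$, then by \eqref{eq:g} the low edges of $N^*$ cover all nodes of each blossom but one, say $u$. By Lemma~\ref{lem:dual}(b) they cost at least $d(u)-d(b)$. Replace them by the tree matching with exit $u$. The result $N_H^*$ satisfies $r(N_H^*)\le c(N^*)-K\tau\le K(\lambda-\tau)+KR\le17K^2R$. This proves (b).

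For (c), consider a blossom with exit $u$. If $u=b$, the rest of the blossom is already matched at cost zero. Otherwise $b$ and $u'$ are its only free nodes in Step 5. By Lemma~\ref{lem:dual}(b), a cheapest augmenting path between them has original cost $d(u)-d(b)$, and so modified cost exactly $\tau$. Lemma~\ref{lem:path} finds such a path. Thus each tree matching is replaced by a perfect matching of $B-u$ of the same cost.
\end{proof}

By \eqref{eq:slack}, at most $KR$ values of $\theta$ have $g_\theta(N^*)>0$, and $g_0=0$. So the hypothesis of (b) fails with probability at most $1/8$. We assume from now on that it holds.

\subsection{The Marked Edges}

\begin{lemma}\label{lem:marked}
With probability at least $7/8$, no edge of $N_H^*$ is backward. After Step 2, every $K$-extension of $M_H$ has at most $q$ marked edges.
\end{lemma}

\begin{proof}
An edge $e=uv$ is backward only if $\pi(u)>\tau-\pi(v)$ and a threshold separates these two integers. Their difference is at most $r(e)$, so this has probability at most $2r(e)/L$. The sum over $N^*_H$ is at most $2W/L\le1/8$, by \eqref{eq:W}.

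Follow an alternating path or cycle along an unmatched edge $uv$ and then along the matched edge $vv'$ of $M_H$. We have
\begin{equation}\label{eq:step}
\pi(v')=\tau-\pi(v)=\pi(u)+c(uv)-r(uv).
\end{equation}
So in the absence of backward edges, the cells of every second node never descend, and they ascend exactly at forward edges. An alternating cycle therefore has no marked edge. An augmenting path has at most $2K^2$ forward edges and two edges at free nodes. The total is at most $K(2K^2+2)\le q$.
\end{proof}

Assume that $N_H^*$ survives Step 2. Then the least $\tilde c$-cost $\mathrm{OPT}$ of a $K$-extension is at most $K\tau+W$. Every $\tilde c$-cheapest $K$-extension has reduced cost at most $W$.

The usual isolation lemma needs a range of costs proportional to the number of edges. Geometric variables let us use a range that is nearly linear in $q$.

\begin{lemma}\label{lem:iso}
With probability at least $7/8$, all $\tilde c$-cheapest $K$-extensions have the same marked edges.
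\end{lemma}

\begin{proof}
Fix a marked edge $e$ and all variables except $\gamma_e$. There is an $\alpha\in\mathbb Z\cup\{\pm\infty\}$ such that $e$ lies in no cheapest extension if $\gamma_e<\alpha$, and in all of them if $\gamma_e>\alpha$. We have $\Pr[\gamma_e=\alpha]\le\Pr[\gamma_e>\alpha]/(9q-1)$. Hence
\[
\Pr[e\text{ lies in some but not all cheapest extensions}]\le\frac{\Pr[e\text{ lies in all of them}]}{9q-1}.
\]
At most $q$ marked edges lie in all cheapest extensions. Summing over $e$ gives at most $q/(9q-1)\le1/8$.
\end{proof}

\subsection{Completing the Slabs}

\begin{lemma}\label{lem:slab}
Suppose that $Y$ is the set of marked edges of a $K$-extension $N^\circ$ that has no backward edge and satisfies $r(N^\circ)\le W$. Then $N_H$ is a $K$-extension of $M_H$ with $r(N_H)\le K\ell/64$.
\end{lemma}

\begin{proof}
All edges of $H^\circ$ are level, so each lies within a slab. The matching $N^\circ\setminus Y$ is perfect in $H^\circ$. The augmenting paths of $M^\circ\oplus(N^\circ\setminus Y)$ arise from the $K$ augmenting paths of $M_H\oplus N^\circ$ by deleting the endpoints of the marked edges. We call them \emph{pieces}.

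As in the proof of Lemma~\ref{lem:marked}, every second node of a piece lies in one fixed cell, and different pieces of the same path have different cells. So a slab contains at most $2K$ pieces. By \eqref{eq:step}, a piece $P$ has $c(P)\le L+r(P)$, and hence at most $2(L+r(P))$ edges. By \eqref{eq:W}, the pieces in a slab have total length at most
\[
4KL+(Z+2)W\le 8\ell/K+2\ell/K=\beta .
\]
Fix a slab, and call the perfect matching obtained by flipping its pieces the \emph{target}.

We claim that before the call with index $j$, the slab lacks $j'\le j$ edges, and the paths used in it so far have total length at most $\sum_{j'<i\le2K}\ell_i$. This is true for $j=2K$. A path found in call $j$ reduces the number of lacking edges from some $i\le j$ to $i-1$, and has length at most $\ell_j\le\ell_i$. So the length bound is maintained. If $j'=j$, the symmetric difference of the current matching and the target contains $j$ disjoint augmenting paths. Its length is at most
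\[
\beta+\sum_{j<i\le 2K}\ell_i=\frac{(2K+1)\beta}{j+1}=j\ell_j .
\]
So the call finds at least one path in this slab, and the claim follows.

At the end the slab is perfectly matched, and the paths used have total length at most $\sum_i\ell_i=2K\beta=20\ell$. Every edge of the final matching with $r>0$ lies on one of these paths. The slab thus contributes at most $20\ell/Z$ to the reduced cost. Adding all slabs and $Y$ gives $r(N_H)\le2K^2\cdot20\ell/Z+W\le K\ell/64$. Finally, $N_H$ covers the same nodes as $N^\circ$, so it is a $K$-extension.
\end{proof}

\subsection{Implementation in the \CONGEST{} Model}\label{sec:congest}

The node $u'$ simulates $\bar u$. Then every network edge carries at most two edges of $H$, so a round in $H$ takes $O(1)$ rounds in the network. The only step that still needs an algorithm is Step 3.

\begin{lemma}\label{lem:select}
If $\mathrm{OPT}\le K\tau+W$, then $Y$ can be computed in $O(\ell+h)$ rounds, w.h.p.
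\end{lemma}

\begin{proof}
Use the notation of Section~\ref{sec:signals} for the instance $H$ after Step 2, with costs $\tilde c$. Let $U$ be an $F\times2K$ matrix of indeterminates. The algorithm gives them random values, each free node choosing its own row. Let $X=(x^1,\dots,x^{2K})$ consist of the signals of the columns of $U$, and put
\[
\Phi=U^{\top}SU=X^{\top}TX .
\]

\para{What has to be computed.}
The minor summation formula \cite{IW} states that $\Pf\Phi=\sum_J\det U_J\cdot\Pf S[J]$, where $J$ ranges over the $2K$-element subsets of $F$ and $U_J$ consists of the rows in $J$. With \eqref{eq:schur} this gives
\begin{equation}\label{eq:gen}
\Pf A\cdot\Pf\Phi=\sum_{N'}\det U_{J(N')}\;z^{\tilde c(N')}\prod_{e\in N'\setminus M_H}a_e ,
\end{equation}
where $N'$ ranges over the $K$-extensions and $J(N')$ is the set of free nodes that $N'$ covers. Different extensions have different monomials in the $a_e$. So the lowest degree in $\Pf\Phi$ is $\mathrm{OPT}$.

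Let $e=uv$ be marked, and let $\partial$ denote the derivative with respect to $a_e$. Applying $\partial$ to the right side of \eqref{eq:gen} keeps exactly the extensions that contain $e$. Modulo $z$, we have $\Pf A\equiv1$ and $\partial\Pf A\equiv0$. Therefore $e\in Y$ if and only if the coefficient of $z^{\mathrm{OPT}}$ in $\partial\Pf\Phi$ is a nonzero polynomial. These polynomials have degree $O(n)$, so w.h.p.\ the random substitution preserves all these tests and the value $\mathrm{OPT}$.

The matrix $TX$ vanishes on matched nodes, and $\partial X$ vanishes on free nodes. Hence $\partial\Phi=X^\top(\partial T)X$, that is,
\[
\partial\Phi_{ij}=z^{\tilde c(e)}\big(x^i_ux^j_v+x^i_vx^j_u\big),
\qquad
\partial\Pf\Phi=\sum_{i<j}\Pf\Phi^{(ij)}\cdot\partial\Phi_{ij},
\]
where $\Phi^{(ij)}$ is $\Phi$ without rows and columns $i$ and $j$. So the endpoints of $e$ need only $\Phi$ and their own signals.

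\para{Windows.}
Since $r\ge0$ and $\tilde c\ge c$, every unmatched edge $uv$ satisfies
\begin{equation}\label{eq:window}
\pi(u)+\tilde c(uv)\ \ge\ \tau-\pi(v).
\end{equation}
The right side equals $\pi(v')$ if $v$ is matched to $v'$ in $M_H$, and it equals $\tau$ if $v$ is free. By \eqref{eq:signal} and induction on the degree, $x^i_v$ is divisible by $z^{\pi(v)}$. Call its coefficients of degrees $\pi(v),\dots,\pi(v)+W$ the \emph{window} of $v$. By \eqref{eq:window}, the window of $v'$ depends only on the windows of the neighbors of $v$.

For the same reason, all entries of $\Phi$ and $\partial\Phi$ are divisible by $z^\tau$, and the windows determine them modulo $z^{\tau+W+1}$. Each term of $\Pf\Phi$ and of $\partial\Pf\Phi$ is a product of $K$ such entries. So both series are determined modulo $z^{K\tau+W+1}$, which suffices because $\mathrm{OPT}\le K\tau+W$.

\para{Schedule.}
Compute a signal with two rounds per degree, but transmit only the coefficients in the windows. This takes $O(\tau+W)$ rounds, and each edge is busy in each direction during a single interval of at most $2W+2$ rounds. The interval does not depend on the signal. Start the $i$-th signal with delay $(2W+2)i$. Then no two signals collide, and all finish within $O(\tau+KW)$ rounds.

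The entry $\Phi_{ij}=\sum_{f\in F}U_{fi}(Tx^j)_f$ is a sum of terms known to the free nodes. The $O(K^2W)$ relevant coefficients of $\Phi$ are summed and broadcast on the spanning tree in $O(h+K^2W)$ rounds by pipelining. By \eqref{eq:W}, the total is $O(\ell+h)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Steps 1 and 2 take $O(h+1)$ rounds, and Step 3 takes $O(\ell+h)$ rounds. Step 4 takes $O(K+\sum_j\ell_j)=O(\ell)$ rounds, and Step 5 takes $O(\ell+h)$ rounds. Every step is stopped at its time bound, and any inconsistency is reported as failure over the tree.

Suppose that $N^*$ exists. The choices of $\tau$, $\xi$ and $\gamma$ each fail with probability at most $1/8$, and all other randomized parts succeed w.h.p. So with probability at least $1/2$, the set $Y$ satisfies the hypothesis of Lemma~\ref{lem:slab} and all subroutines succeed. Lemmas~\ref{lem:flat} and~\ref{lem:slab} then show that $N$ is a $K$-extension of $M$ with
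\[
c(N)\le K\tau+K\ell/64\le K\lambda+K\ell/64 .
\]
The $K$ augmenting paths of $M\oplus N$ have nonnegative slacks that sum to at most $K\ell/64$. At least half of them have slack at most $\ell/32$, so the algorithm succeeds.
\end{proof}

\end{document}
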